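# VARCLUST need not converge: cycles and exponential running time under its own model

Claude

*Autonomous unpublished manuscript*

## Abstract

VARCLUST clusters the $p$ columns of an $n\times p$ matrix into $K$ subspaces of dimension at most $d$. It alternates between selecting dimensions with PESEL and reassigning variables with BIC. Its authors argue that it increases its objective and converges with large probability when the dimensions are small and every cluster has many more variables than observations. We show that this fails for data drawn from the VARCLUST model itself, with standard Gaussian noise and the correct $K$.

First, we find a sharp threshold for the regression form of BIC. It holds for bounded $K$, large nondegenerate clusters, signals of norm $O(\sqrt{\ln n})$ and $p=n^{1+o(1)}$. Suppose that each signal has squared distance at least $s\ln n$ from the other true subspaces. If $s>d-1$, a run started at the true partition always stays within $o(p)$ variables of it. For every $0<s<d-1$ there is a model on which about half of the variables move at every iteration, forever.

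Second, for every fixed signal to noise ratio we construct two clusters, of large constant dimension and with $p\asymp n^5$, on which the random one-dimensional initialization leads to a cycle with probability arbitrarily close to one. This holds for both forms of BIC.

Third, VARCLUST started at the true partition can simulate Boolean networks in spite of the noise. With $d=16$ and the regression BIC, its period can exceed $2^{K/16}$, for $K$ up to a small power of $n$. With a larger constant $d$ and polynomially large $p$, it can also converge, but only after $2^{K/16}$ iterations.

## 1 Introduction

Data sets with many more variables than observations are often summarized by grouping the variables and replacing each group by a few factors. Subspace clustering gives this idea a statistical form. The columns of the data matrix are divided into $K$ blocks, and block $i$ is modelled as

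$$X^i=M^i+E^i,\qquad \operatorname{rank}(M^i)=k_i\le d, \tag{1.1}$$

where $M^i$ is deterministic and $E^i$ is Gaussian noise.

When the dimensions are given, a standard approach alternates between fitting a subspace to each cluster and moving each variable to the nearest subspace. Examples are $k$-plane clustering [4] and, in dimension one, ClustOfVar [5]. Both steps decrease the total residual sum of squares, so these methods terminate. Local recovery guarantees under a semi-random model are proved in [16].

The known pathologies of such descent methods concern slow convergence or poor fixed points. The $k$-means method can take superpolynomial and even exponential time [2, 15], and it can solve PSPACE-complete problems [12]. These examples are deterministic, and after a Gaussian perturbation the expected number of iterations is polynomial [1]. In high dimension with strong noise, essentially every partition can be a fixed point of $k$-means [10].

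In practice the dimensions are unknown. The VARCLUST algorithm of Sobczyk et al. [14] estimates them at every iteration with the PESEL criterion [13]. It then reassigns the variables using BIC, which penalizes clusters of large dimension. For a single matrix given in advance, the consistency of PESEL and related criteria is well studied [3, 8, 14]. For the whole iteration, Corollary 2 of [14] states that the objective increases with large probability if $k_i\ll\min(n,p_i)$ and either $n\gg p_i$ or $p_i\gg n$, where $p_i$ is the size of cluster $i$. Remark 2 there suggests that the algorithm therefore converges. The argument uses two Laplace approximations, and we know of no later analysis of it.

In this paper we show how far this guarantee can be taken when $p_i\gg n$. The obstruction is a disagreement between the two steps. PESEL detects a weak factor by pooling all the variables of a cluster. BIC then charges each of these variables $\ln n$ for the factor, which may be more than it gains. A group of variables can thus raise the dimension of any cluster it joins, and be driven out for that reason.

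Sections 2 and 3 describe the model and the method. In Section 4 we find the separation above which a run stays close to the truth (Theorem 1). We then give a counterexample to the convergence claim, starting from the random initialization used in the simulations of [14] (Theorem 2). Finally, we show that the same mechanism carries out computations, which yields exponential periods and running times (Theorem 3 and Corollary 1). In all these examples PESEL finds the right dimensions at every iteration. Complete proofs are in the Appendix.

Three ideas are borrowed. Simulating circuits by a clustering algorithm goes back to [12], although our construction uses a different mechanism. The encoding of Boolean gates by monotone ones is from [9]. Controlling the noise uniformly over small sets of misclassified points is familiar from the analysis of Lloyd's algorithm in [11].

## 2 The model

### 2.1 A low rank signal in each cluster

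Throughout, $L=\ln n$ and $n\to\infty$. The columns of $X$ are

$$x_j=\sqrt L\,v_j+e_j,\qquad j=1,\dots,p, \tag{2.1}$$

where the $v_j\in\mathbb R^n$ are deterministic and the $e_j$ are independent $N(0,I_n)$ vectors.

For $C\subset\{1,\dots,p\}$, let $V_C$ be the span of $\{v_j:j\in C\}$. Let $k_C$ be its dimension and $P_C$ the orthogonal projector onto it. With $\bar v_C$ the mean of these vectors, put

$$\rho_j(C)=\operatorname{dist}(v_j,V_C),\qquad \Gamma_C=\frac1{|C|}\sum_{j\in C}(v_j-\bar v_C)(v_j-\bar v_C)^T .$$

We call $C$ *regular* if $1\le k_C\le d$ and $\Gamma_C\succeq c_0P_C$, where $d$ and $c_0>0$ do not depend on $n$.

The true partition $\Pi^*$ consists of $K$ regular clusters. This is the model of [14, Section 2] with zero mean matrices and unit variance in all clusters. Its *separation* is the minimum of $\rho_j(C)^2$ over true clusters $C$ and variables $j\notin C$.

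### 2.2 Designs

Our examples are given by *designs*. A design is a finite list of vectors, called *types*, each attached to a true cluster. Repetitions are allowed. A type $v$ produces an even number $q$ of variables, half with $v_j=v$ and half with $v_j=-v$.

If $C$ is a union of types, then $\Gamma_C$ is the average of $vv^T$ over these types. Suppose that their number is bounded, and that every vector of some orthonormal basis of $V_C$ is a linear combination of them with bounded coefficients. Then the Cauchy–Schwarz inequality gives $\Gamma_C\succeq c_0P_C$ for a constant $c_0>0$. This is how we check regularity.

## 3 The method

We study the algorithm as described in [14, Section 3], with the true $K$ and without preliminary rescaling of the variables.

### 3.1 Selecting the dimension with PESEL

Let a cluster $C$ contain $N\ge n$ variables, with mean $\bar x_C$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of

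$$S_C=\frac1N\sum_{j\in C}(x_j-\bar x_C)(x_j-\bar x_C)^T.$$

The selected dimension maximizes, over $k\in\{1,\dots,d\}$,

$$\begin{aligned}\mathrm{PESEL}_C(k)={}&-\frac N2\Big[\sum_{l\le k}\ln\lambda_l+(n-k)\ln\frac{\sum_{l>k}\lambda_l}{n-k}+n\ln 2\pi+n\Big]\\&-\frac{\ln N}2\Big(nk-\frac{k(k+1)}2+k+n+1\Big).\end{aligned} \tag{3.1}$$

### 3.2 Assigning the variables with BIC

Let $k_i$ be the dimension selected for cluster $i$. Let $\hat P_i$ project onto the $k_i$ leading left singular vectors of $X^i$, and put $RSS_{ji}=\|(I-\hat P_i)x_j\|^2$. Variable $j$ is assigned to the cluster that minimizes one of the scores

$$n\ln RSS_{ji}+k_iL\quad\text{(regression BIC)},\qquad \frac{RSS_{ji}}{\hat\sigma_i^2}+k_iL\quad\text{(pooled BIC)}.$$

Here $\hat\sigma_i^2$ is the average of $RSS_{ji}/n$ over the variables of cluster $i$. The simulations of [14] use the regression BIC, and the convergence argument there uses the pooled BIC.

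### 3.3 The algorithm and its skeleton

One iteration maps a partition $\Pi^t$ to its vector of dimensions $k^t$, and then to a new partition $\Pi^{t+1}$. The run *converges* if $\Pi^{t+1}=\Pi^t$ for some $t$. The criterion monitored in [14] is

$$\mathrm{mBIC}(\Pi)=\sum_{C\in\Pi}\max_k\mathrm{PESEL}_C(k)-p\ln K-K\ln d .$$

The *one-dimensional initialization* samples $K$ variables uniformly without replacement. It forms $\Pi^1$ by assigning each variable to the nearest of the $K$ lines they span.

We compare the algorithm with a deterministic recursion $\pi^0,\pi^1,\dots$, which we call its *skeleton*. To obtain $\pi^{t+1}$, assign each $j$ to the cluster $C$ of $\pi^t$ with the smallest *cost*

$$c_j(C)=\rho_j(C)^2+k_C. \tag{3.2}$$

The skeleton has *margin* $\eta$ if, for all $t$ and $j$, the smallest cost is at least $\eta$ below all the others.

## 4 Theoretical limits

### 4.1 A sharp separation threshold

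**Assumption 1.** The numbers $K$ and $R$ are fixed, $\|v_j\|\le R$ for all $j$, and $p=n^{1+o(1)}$. Every true cluster is regular and contains at least $nL^3$ variables.

**Theorem 1 (Threshold).** *Fix $s>0$, and run VARCLUST with the regression BIC from $\Pi^0=\Pi^*$.*

*(a) Suppose that Assumption 1 holds, the separation is at least $s$, and $s>d-1$. With probability tending to one, for all $t$, the vector $k^t$ consists of the true dimensions and $\Pi^t$ differs from $\Pi^*$ in at most $Kn=o(p)$ variables.*

*(b) If $s<d-1$, there is a model with $K=2$ and separation $s$ that satisfies Assumption 1 and has the following property. With probability tending to one, for all $t$, the partitions $\Pi^t$ and $\Pi^{t+1}$ differ in at least $(\frac12-o(1))p$ variables, however their clusters are labelled.*

*Scheme of the proof.* Proposition 1 shows that VARCLUST follows its skeleton at all times, up to $Kn$ variables. In (a) the skeleton is constant. In (b) one group of variables carries $d-1$ weak factors. It pays $d$ in the cluster that contains it and $1+s$ in the other one, so it always leaves.

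**Remark 1.** For $d=1$, the regression BIC gives a descent method, and every run without ties or empty clusters converges. Theorem 1 shows that $d=2$ already allows cycles. Part (a) excludes large oscillations, but it does not assert termination.

### 4.2 A cycle reached from a random initialization

The two skeleton partitions in Theorem 1(b) describe the signal equally well. In the next example one partition of the cycle is much worse than the other. The signals are strong, and either BIC may be used.

**Theorem 2 (Failure of convergence).** *Let $d=241$, and fix $\omega>0$ and $\varepsilon>0$. There is a design with $K=2$, true dimensions $223$ and $20$, and $p\asymp n^5$, in which every signal $\sqrt L\,v_j$ has squared norm $(\omega+o(1))n$. There are also a partition $\Pi^\dagger$ and a constant $c>0$ such that the following hold with probability at least $1-\varepsilon-o(1)$, for either BIC and the one-dimensional initialization.*

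*(a) $\Pi^t=\Pi^*$ for all even $t\ge2$, and $\Pi^t=\Pi^\dagger$ for all odd $t\ge3$. These two partitions differ in at least $p/3$ variables, however their clusters are labelled.*

*(b) $\mathrm{mBIC}(\Pi^\dagger)\le\mathrm{mBIC}(\Pi^*)-c\,p\ln n$.*

*(c) Assigning each variable to the nearest true subspace recovers $\Pi^*$ without error.*

*Scheme of the proof.* If the margins of the skeleton are large enough, VARCLUST follows it exactly (Proposition 2). The true subspaces share two strong factors, which determine the first assignment. The second assignment is the true partition, and weak factors then start the cycle.

**Remark 2.** All clusters visited satisfy $k_i\ll n\ll p_i$, so the hypotheses of [14, Corollary 2] hold. No function of the state can increase strictly along a cycle, and by (b) mBIC falls at every second iteration. Since $\varepsilon$ is arbitrary, any prescribed number of restarts may all end in this cycle. The parity of the iteration limit then decides the output.

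### 4.3 Exponential periods and running times

A *monotone network* consists of:

- a bipartite directed graph without multiple arcs, whose in-degrees and out-degrees are at most $4$;
- a threshold $\theta_a\in\{\frac12,\frac32\}$ at each node $a$;
- a nonempty set $A_1$ of nodes of threshold $\frac12$, all on the same side.

For $t\ge1$, the set $A_{t+1}$ consists of the nodes $a$ with more than $\theta_a$ in-neighbours in $A_t$.

**Theorem 3 (Simulation).** *There are absolute constants $\kappa>0$ and $\Delta$ with the following property. For every monotone network with $m\le n^\kappa$ nodes there are two designs with $K=m+2|A_1|$ clusters, including one cluster for each node. Their types are bounded and their separation is at least $\frac12$. Started at $\Pi^*$, VARCLUST behaves as follows with probability $1-o(1)$.*

*(a) In the first design, $d=16$ and $p=O(K^3nL^2)$. With the regression BIC,*
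$$A_t=\{a:k_a^t>12+\theta_a\}\quad\text{for all }t\ge1.$$

*(b) In the second design, $d=16\Delta$ and $p=O(Kn^5)$. With either BIC,*
$$A_t=\{a:k_a^t>\Delta(12+\theta_a)\}\quad\text{for all }t\ge1,$$
*and the run converges if and only if some $A_t$ is empty.*

*Scheme of the proof.* Each arc is represented by a type that can move between the clusters of its two endpoints. An arriving type raises the dimension of a cluster by one. When the increase exceeds the threshold, the types of the outgoing arcs are driven out towards their targets.

**Corollary 1.** *Let $K=16r+6\le n^\kappa$, with $r\ge1$ an integer. In each of the two settings of Theorem 3 there is a model with $K$ clusters on which, with probability $1-o(1)$, VARCLUST never converges and no $\Pi^t$ with $t\ge1$ recurs within $2^{K/16}$ iterations. In setting (b) there is also a model on which, with probability $1-o(1)$, it converges after more than $2^{K/16}$ iterations.*

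**Remark 3.** For $K\asymp n^\kappa$ these numbers are superpolynomial in the size of the data. The signals have norm $O(\sqrt{\ln n})$ and the noise has unit variance. Thus the polynomial smoothed bound for $k$-means [1] has no analogue for VARCLUST.

**Remark 4.** We have not optimized the dimensions or the powers of $n$. All our examples use weak factors, and we do not claim that cycles are typical for the data generators of [14]. We do not treat the regime $n\gg p_i$ or initialization by a random partition.

## 5 Appendix. Proofs of the theorems

We use two standard facts.

**Gaussian matrices** [6, Theorem II.13]. For $N\ge n$, the singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$.

**Davis–Kahan theorem** [7]. Let $A,B$ be symmetric, with $g=\lambda_k(B)-\lambda_{k+1}(B)>2\|A-B\|$. Then the projectors onto their $k$ leading eigenvectors differ in operator norm by at most $2\|A-B\|/g$.

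Write $X_C$ and $E_C$ for the data and noise matrices with columns in $C$. We also need the uncentered matrices

$$\hat S_C=\frac{X_CX_C^T}{|C|},\qquad \hat\Gamma_C=\frac1{|C|}\sum_{j\in C}v_jv_j^T.$$

If $C$ is regular, then $\hat\Gamma_C$ has range $V_C$ and $\hat\Gamma_C\succeq c_0P_C$.

### 5.1 One cluster and one assignment

**Lemma 1.** *Let $C$ be a deterministic regular set with $N=|C|\ge nL^2$ and $\|v_j\|\le R$ for $j\in C$. Put $\delta=\sqrt{n/N}$. With probability $1-O(e^{-n/2})$,*

$$\|S_C-I-L\Gamma_C\|+\|\hat S_C-I-L\hat\Gamma_C\|=O\big((1+R\sqrt L)\delta\big), \tag{5.1}$$

$$\lambda_l(S_C)=1+O(\delta),\qquad\lambda_l(\hat S_C)=1+O(\delta)\qquad(k_C<l\le n). \tag{5.2}$$

*The implied constants depend only on $d$.*

*Proof.* Let $U$ have columns $v_j$, $j\in C$, and let $Z=I-\mathbf 1\mathbf 1^T/N$. Then

$$S_C=L\Gamma_C+\frac{E_CZE_C^T}N+\frac{\sqrt L}N\big(UZE_C^T+E_CZU^T\big).$$

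By the Gaussian bound with $u=\sqrt n$, the second term is within $O(\delta)$ of $I$. The matrix $UZ$ has rank at most $d$ and norm at most $R\sqrt N$. The restriction of $E_C$ to its row space has norm at most $3\sqrt n$. Hence the last term is $O(R\sqrt L\,\delta)$. The same argument without $Z$ applies to $\hat S_C$, which proves (5.1).

Since $X_C$ is a perturbation of $E_C$ of rank $k_C$,

$$\lambda_{k_C+1}(S_C)\le\lambda_{k_C+1}(\hat S_C)\le\|E_C\|^2/N=1+O(\delta).$$

Let $Q$ project $\mathbb R^N$ onto the orthogonal complement of $\mathbf 1$ and the rows of $U$. It is deterministic, has rank at least $N-d-1$, and satisfies $Q\preceq Z$. Therefore

$$\hat S_C\succeq S_C\succeq X_CQX_C^T/N=E_CQE_C^T/N\succeq(1-O(\delta))I.\qquad\square$$

**Lemma 2.** *Let $nL^2/2\le N\le n^6$ and $1\le k\le d$. Suppose that $\lambda_k\ge2$, and that $\lambda_l=1+O(\sqrt{n/N})$ for $l>k$. Then, for large $n$, $k$ is the unique maximizer of (3.1).*

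*Proof.* Fix $1\le l<d$. Put $\nu=n-l$ and $a=\lambda_{l+1}$. Let $b$ be the mean of $\lambda_{l+2},\dots,\lambda_n$, and set $\gamma=a/b-1\ge0$. Subtracting consecutive values of (3.1) gives

$$2\big[\mathrm{PESEL}(l+1)-\mathrm{PESEL}(l)\big]=N\,G_\nu(\gamma)-\nu\ln N,$$

where $G_\nu(\gamma)=\nu\ln(1+\gamma/\nu)-\ln(1+\gamma)$. This function is nondecreasing in both $\nu\ge1$ and $\gamma\ge0$, and it is at most $\gamma^2/2$.

If $l\ge k$, then $\gamma=O(\sqrt{n/N})$. So $NG_\nu(\gamma)=O(n)$, and the difference is negative.

If $l<k$, then $a\ge2$ and $b\le1+o(1)+da/(n-d)$, so $\gamma\ge\frac12$ for large $n$. Thus $G_\nu(\gamma)\ge G_2(\frac12)=\ln\frac{25}{24}$. The difference is positive because $N/(n\ln N)\to\infty$. $\square$

**Lemma 3.** *Fix $\eta>0$. Suppose that $RSS_{ji}=(1+o(1))n$ and*

$$RSS_{ji'}+k_{i'}L\ge RSS_{ji}+k_iL+\eta L .$$

*For large $n$, the regression BIC prefers $i$ to $i'$. So does the pooled BIC if both $\hat\sigma_i^2$ and $\hat\sigma_{i'}^2$ are $1+O(1/n)$.*

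*Proof.* Put $u=k_i-k_{i'}+\eta$, which is bounded. Then

$$n\ln\frac{RSS_{ji'}}{RSS_{ji}}\ge n\ln\Big(1+\frac{uL}{RSS_{ji}}\Big)=(u+o(1))L.$$

Similarly, $RSS_{ji'}/\hat\sigma_{i'}^2-RSS_{ji}/\hat\sigma_i^2\ge uL-O(1)$. Both bounds exceed $(k_i-k_{i'})L$. $\square$

### 5.2 VARCLUST follows its skeleton

Let $\mathcal C$ be the collection of all sets that occur as clusters of some $\pi^t$. The next two propositions take a union bound over $\mathcal C$ and none over time. This is why they hold for all iterations at once.

**Proposition 1.** *Fix $d,c_0,R$ and $\eta>0$. There is $\beta\in(0,1]$ with the following property. Suppose that:*

- *$\|v_j\|\le R$ for all $j$, and $p\le n^{1+\beta}$;*
- *$|\mathcal C|\le n$, and every $C\in\mathcal C$ is regular with $|C|\ge K^2nL^2$;*
- *the skeleton has margin $\eta$.*

*Run VARCLUST with the regression BIC from $\Pi^0=\pi^0$. With probability $1-o(1)$, for all $t$, the partition $\Pi^t$ differs from $\pi^t$ in at most $Kn$ variables, and $k^t$ is the vector of dimensions $(k_C)_{C\in\pi^t}$.*

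*Proof.* Choose $\zeta>0$ with $2R\zeta+\zeta^2<\eta/4$, and put $\beta=\min(1,\zeta^2/(17d))$.

There are at most $(ep/n)^n$ sets of $n$ variables. Apply the Gaussian bound to each, with $u=2\sqrt{n\ln(ep/n)}$. With probability $1-o(1)$,

$$\|E_T\|^2\le16\,n\ln(ep/n)\le17\beta nL\qquad\text{whenever }|T|\le n. \tag{5.3}$$

We may also assume that $\|e_j\|^2=(1+o(1))n$ uniformly in $j$, and that Lemma 1 holds for every $C\in\mathcal C$. The rest of the proof is a deterministic induction on this event. Suppose that $\Pi^t$ differs from $\pi^t$ in at most $Kn$ variables.

*The dimensions and subspaces.* Let $C'$ be a cluster of $\Pi^t$ and $C$ the corresponding cluster of $\pi^t$. Put $N=|C|$ and $\delta=\sqrt{n/N}$. For $|T|\le Kn$, splitting $T$ into $K$ pieces and using (5.3) gives

$$\|X_T\|^2=O(KnL),\qquad\Big\|\sum_{j\in T}x_j\Big\|=O(Kn\sqrt L).$$

Apply this to $C\setminus C'$ and $C'\setminus C$. Since $\|\hat S_C\|=O(L)$, $\|\bar x_C\|=O(\sqrt L)$ and $|C'|/N=1+O(Kn/N)$, we obtain

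$$\|\hat S_{C'}-\hat S_C\|+\|S_{C'}-S_C\|=O(KnL/N)=O(\delta).$$

The last equality uses $N\ge K^2nL^2$.

By Lemma 1 and Weyl's inequality, $S_{C'}$ satisfies the hypotheses of Lemma 2 with $k=k_C$. Hence PESEL selects $k_C$. Moreover $\|\hat S_{C'}-I-L\hat\Gamma_C\|=o(1)$. By the Davis–Kahan theorem, the fitted projector satisfies $\|\hat P-P_C\|=o(1)$.

*The assignment.* Call $j$ exceptional if $\|\hat P_ie_j\|^2>\zeta^2L$ for some cluster $i$. If a set $T$ of $n$ variables were exceptional for the same $i$, then

$$n\zeta^2L<\|\hat P_iE_T\|_F^2\le d\,\|E_T\|^2\le17d\beta nL,$$

contrary to the choice of $\beta$. So there are at most $Kn$ exceptional variables.

For any other $j$, and with $C_i$ the $i$-th cluster of $\pi^t$, expanding the square gives

$$RSS_{ji}=\|e_j\|^2+2\sqrt L\langle v_j,e_j\rangle+L\big(\rho_j(C_i)^2+\xi_{ji}\big),\qquad|\xi_{ji}|\le2R\zeta+\zeta^2+o(1).$$

The first two terms do not depend on $i$, and their sum is $(1+o(1))n$. By the margin and Lemma 3, $j$ receives the label that it has in $\pi^{t+1}$. $\square$

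**Proposition 2.** *Fix $d$ and $c_0$. Suppose that $\|v_j\|\le\sqrt n$, $p\le n^6$ and $|\mathcal C|\le n$, and that every $C\in\mathcal C$ is regular with $|C|\ge n^5$. Suppose also that, at every step and for every $j$, the cheapest cluster $C$ and any other cluster $C'$ satisfy*

$$c_j(C)+8\rho_j(C)+17\le c_j(C')-8\rho_j(C'). \tag{5.4}$$

*Run VARCLUST with either BIC from $\Pi^0=\pi^0$. With probability $1-o(1)$, we have $\Pi^t=\pi^t$ and $k^t=(k_C)_{C\in\pi^t}$ for all $t$.*

*Proof.* For each $j$ and $C\in\mathcal C$, the inequalities

$$\|P_Ce_j\|^2\le16L,\qquad|\langle(I-P_C)v_j,e_j\rangle|\le4\rho_j(C)\sqrt L$$

fail with probability $O(L^{d/2}n^{-8})$. There are at most $n^7$ pairs $(j,C)$. Thus, with probability $1-o(1)$, for all these pairs,

$$\|(I-P_C)x_j\|^2=\|e_j\|^2+L\big(\rho_j(C)^2+\xi\big),\qquad-8\rho_j(C)-16\le\xi\le8\rho_j(C). \tag{5.5}$$

We may also assume that $\|e_j\|^2=(1+o(1))n$ uniformly, and that Lemma 1 holds throughout $\mathcal C$.

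Here $\delta\le n^{-2}$, and the right side of (5.1) is $O(\sqrt L\,n^{-3/2})$. By Lemma 2, PESEL selects $k_C$. By the Davis–Kahan theorem, $\|\hat P-P_C\|=O(n^{-3/2})$. Since $\|x_j\|^2=O(nL)$, replacing $P_C$ by $\hat P$ changes (5.5) by $o(1)$. Also, by (5.2),

$$\hat\sigma^2=\frac1n\sum_{l>k_C}\lambda_l(\hat S_C)=1+O(1/n).$$

A variable has cost at most $d$ in its current cluster. Its cheapest cluster therefore has $\rho_j(C)\le\sqrt d$, and the corresponding residual sum of squares is $(1+o(1))n$. Now (5.4), (5.5) and Lemma 3 with $\eta=\frac12$ show that $\Pi^t=\pi^t$ implies $\Pi^{t+1}=\pi^{t+1}$. $\square$

### 5.3 Proof of Theorem 1

(a) Under $\Pi^*$, each variable has cost at most $d$ in its own cluster and at least $s+1$ elsewhere. The skeleton is constant, with margin $s+1-d>0$. Proposition 1 gives the result.

(b) Take orthonormal vectors $g_1,g_2,w_1,\dots,w_{d-1}$. Use the types $\sqrt d\,g_1$ and $\sqrt d\,g_2$, each repeated $d-1$ times. Add the *mobile* types $\sqrt s\,w_1,\dots,\sqrt s\,w_{d-1}$, each repeated twice. Put $q=2\lceil nL^3\rceil$.

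The second true cluster consists of the copies of $\sqrt d\,g_2$, and the first contains everything else. The separation is $s$, and half of the variables are mobile.

Suppose that all mobile types are in one cluster, while $g_1$ and $g_2$ are in their true clusters. The two dimensions are then $d$ and $1$. A mobile type costs $d$ where it is and $1+s<d$ in the other cluster, so it moves. Any other type costs at most $d$ where it is and at least $d+1$ in the other cluster, so it stays.

The skeleton thus has period two and margin $\min(1,d-1-s)$, and its clusters are regular. Consecutive partitions of the skeleton differ in $p/2$ variables under either labelling. By Proposition 1, those of VARCLUST differ in at least $p/2-4n$ variables. $\square$

### 5.4 Proof of Theorem 2

*The design.* Take orthonormal vectors $h_1,h_2,g,w_1,\dots,w_{220},g'_1,\dots,g'_{18}$. Let $H$ be the span of $h_1,h_2$, and let $W$ be the span of the $w_l$. Put

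$$B_1=H\oplus W\oplus\mathbb Rg,\qquad B_2=H\oplus\operatorname{span}(g'_1,\dots,g'_{18}).$$

The spaces $B_1$, $B_2$, $B_2\oplus W$ and $B_1+B_2$ have dimensions $223$, $20$, $240$ and $241$.

Fix an integer $J\ge\max(2,2/\varepsilon)$. Put $R=\sqrt{\omega n/L}$, $h(\phi)=h_1\cos\phi+h_2\sin\phi$, and $\phi_a=2^{-a}$ for $1\le a\le J$. With $q=2n^5$, use three families of types:

- $\mathcal F$: $\;Rh(\phi_a)+30g+u$, for $a\le J$ and $u\in\{0,g,h_1,h_2,w_1,\dots,w_{220}\}$;
- $\mathcal M$: $\;Rh(\phi_a)\pm10w_l$, for $a\le J$ and $l\le220$;
- $\mathcal G$: $\;Rh(\pi/2)+30g'_1+u$, for $u\in\{0,h_1,h_2,g'_1,\dots,g'_{18}\}$.

They contain $224J$, $440J$ and $21$ types. The *angle* of a type is the argument of $h$ in its definition. Define

$$\Pi^*=(\mathcal F\cup\mathcal M,\ \mathcal G),\qquad\Pi^\dagger=(\mathcal F,\ \mathcal M\cup\mathcal G).$$

Under the two labellings, these partitions differ in $440J$ and in $224J+21$ of the $664J+21$ types. Both numbers are at least a third of the total.

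Differences of types in $\mathcal F$ with one fixed angle give an orthonormal basis of $B_1$. Differences in $\mathcal G$ give one of $B_2$, and differences in $\mathcal M$, divided by $20$, give one of $W$. Hence all the clusters below are regular.

*The initialization.* With probability at least $1-2/J$, the two sampled variables belong to $\mathcal F\cup\mathcal M$ and have different angles. Label them so that the second has the larger angle.

Let $\psi_j$ be the angle of variable $j$. Gaussian tail bounds and a union bound show that, with probability $1-o(1)$, for all $i\ne j$,

$$\langle x_i,x_j\rangle=\pm\omega n\cos(\psi_i-\psi_j)+o(n),\qquad\|x_j\|^2=(1+\omega+o(1))n.$$

A variable of angle $\psi$ therefore chooses the sampled angle $\phi_a$ with the larger value of $\cos^2(\psi-\phi_a)$. The sampled variables themselves obey the same rule. A tie between $\phi_a\ne\phi_b$ would require $2\psi\equiv\phi_a+\phi_b \pmod\pi$, which is impossible for our angles.

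Thus $\Pi^1$ is one of a bounded number of deterministic partitions. Each of its clusters contains all the types of its sampled angle, and the second cluster also contains $\mathcal G$. Their spans are $B_1$ and $B_1+B_2$.

*The skeleton from $\Pi^1$.* We check (5.4) at each step. Whenever the distance of a type from the other cluster is at least $30$, the type stays, because $241+17\le30^2-8\cdot30$. This covers $\mathcal G$ at all steps, and $\mathcal F$ under $\Pi^*$ and $\Pi^\dagger$. Three cases remain.

- Under $\Pi^1$, the types of $\mathcal F\cup\mathcal M$ lie in both spans. They choose the first cluster, since $223+17\le241$. The next partition is $\Pi^*$.
- Under $\Pi^*$, the types of $\mathcal M$ have distance $10$ from $B_2$. They choose the second cluster, since $(100+20)+80+17\le223$. The next partition is $\Pi^\dagger$.
- Under $\Pi^\dagger$, the spans are $B_1$ and $B_2\oplus W$, and both contain $\mathcal M$. These types return, since $223+17\le240$. The next partition is $\Pi^*$.

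Applying Proposition 2 to each possible $\Pi^1$ proves (a).

Every type has distance at least $10$ from the other true subspace, and $\rho^2-8\rho-16>0$ for $\rho\ge10$. So (5.5) proves (c).

*The objective.* For a cluster $C$ of $\Pi^*$ or $\Pi^\dagger$, let $r_C$ be the dimension spanned by its vectors $h(\psi_j)$. It equals $1$ for $C=\mathcal G$, and $2$ for the other three clusters.

The types have bounded components orthogonal to that span. By the min-max principle and regularity, $\Gamma_C$ has $r_C$ eigenvalues of order $R^2$, and its other nonzero eigenvalues have order $1$. By (5.1),

$$\sum_{l\le k_C}\ln\lambda_l(S_C)=r_CL+O(\ln L).$$

By (5.2), the second term in the bracket of (3.1) is $o(1)$. The penalty in (3.1) is $O(nL)$. Summing over clusters gives

$$\mathrm{mBIC}(\Pi^*)-\mathrm{mBIC}(\Pi^\dagger)=\tfrac{21}2\,qL+O(p\ln L).$$

Since $p=(664J+21)q$, this proves (b). $\square$

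### 5.5 Proof of Theorem 3

*The design.* There is one cluster for each node. For each $a\in A_1$ there are two more, called its *source* and its *sink*.

Choose mutually orthogonal unit vectors: $h_e$ for each arc $e$, $w_a$ for each node $a$, and $h'_a,w'_a,w''_a$ for each $a\in A_1$. Give each cluster a *base space* with the following orthonormal basis.

| Cluster | Basis contains | Dimension |
|---|---|---|
| node $a$ | $w_a$; $h_e$ for all arcs $e$ at $a$; also $h'_a,w''_a$ if $a\in A_1$ | $12$ |
| source of $a$ | $h'_a,w'_a,w''_a$ | $13$ |
| sink of $a$ | $h'_a$ | $11$ |

Complete each basis with new orthogonal unit vectors used in no other cluster. At least one is needed, and we call one of them $g$. In total we use $O(K)\le n$ directions.

There are three kinds of types.

- The *anchors* of a cluster are $5g$ and $5(g+u)$, where $u$ runs over the rest of its basis.
- The *wire* of an arc $e=(a\to b)$ is $5h_e+\sqrt{\theta_a}\,w_a$. Its true cluster is $a$.
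- The *starter* of $a\in A_1$ is $5h'_a+\sqrt{1/2}\,w'_a+\sqrt{5/4}\,w''_a$. Its true cluster is the source of $a$.

The true subspaces are the base spaces, the separation is at least $\frac12$, and all types have norm below $8$.

Consider partitions in which every anchor is in its true cluster, every wire is at an endpoint of its arc, and every starter is at its source, node or sink. A *visitor* of node $b$ is an incoming wire or the starter, when located at $b$. Each visitor adds one new direction, namely $w_a$ or $w'_b$. So a node with $f_b$ visitors has dimension $12+f_b$. A sink containing its starter has dimension $12$.

In the partitions reached below, $f_b\le4$, so all dimensions are at most $16$. A type has distance at least $5$ from every cluster other than those just allowed for it, because of its component along $g$, $h_e$ or $h'_a$. Such a cluster costs at least $26$ and is never chosen.

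*The first two steps.* At time $0$ there are no visitors. A wire costs $12$ at its tail and at least $12.5$ at its head, so it stays. A starter costs $13$ at its source, $12.5$ at its node and $12.75$ at its sink. It moves to its node.

At time $1$ these three costs are $13$, $13$ and $12.75$, so the starter moves to its sink. From then on they are $13$, at least $12.5$, and $12$. The starter stays at the sink forever.

*The induction.* The visitors at time $1$ are the starters. We claim that the visitors at time $t\ge2$ are exactly the wires whose tails lie in $A_{t-1}$.

Suppose that this description holds at some time $t\ge1$. Then all visitors are on one side of the graph, which we call active, and

$$A_t=\{a:f_a>\theta_a\}. \tag{5.6}$$

Consider a wire $a\to b$.

- If $a$ is on the inactive side, the wire costs $12$ at $a$. At $b$ it costs at least $13$ if it is there, and at least $12+\theta_a$ otherwise. It chooses $a$.
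- If $a$ is on the active side, then $b$ has no visitors. The wire costs $12+f_a$ at $a$ and $12+\theta_a$ at $b$. It chooses $b$ exactly when $a\in A_t$.

This proves the claim at time $t+1$. All comparisons have margin at least $\frac14$. Each cluster takes at most $64$ values, so $|\mathcal C|\le64K$. These sets are regular with an absolute constant $c_0$, by the criterion of Section 2.2.

*Adding the noise.* For (a), take $\beta$ from Proposition 1, and put $\kappa=\beta/4$ and $q=2\lceil K^2nL^2\rceil$. Then $p=O(K^3nL^2)\le n^{1+\beta}$ for large $n$. Proposition 1 and (5.6) give the result.

For (b), let $u_1,\dots,u_\Delta$ be an orthonormal basis of $\mathbb R^\Delta$. Replace each type $v$ by the $\Delta$ types $\sqrt\Delta\,v\otimes u_l$, and embed their span in $\mathbb R^n$. This multiplies all dimensions and squared distances by $\Delta$, so the skeleton is unchanged. Regularity is preserved.

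The margin is now at least $\Delta/4$, and all distances are at most $8\sqrt\Delta$. Hence (5.4) holds once $\Delta/4\ge128\sqrt\Delta+17$, for example with $\Delta=10^6$. With $q=2n^5$, Proposition 2 shows that VARCLUST follows the skeleton exactly.

If $A_t$ is empty, there are no visitors after time $t$, and the run converges. If $A_t$ is nonempty, then $A_{t+1}\ne A_t$, because these sets lie on opposite sides. Then $k^{t+1}\ne k^t$, and so $\Pi^{t+1}\ne\Pi^t$. This last observation applies in (a) as well. $\square$

### 5.6 Proof of Corollary 1

Consider a binary counter with digits $z_1,\dots,z_r$ and carries $y_0,\dots,y_r$. Initially $y_0=1$ and all other bits are $0$. The bits are updated simultaneously by

$$z_i\leftarrow z_i\oplus y_{i-1},\qquad y_i\leftarrow z_i\wedge y_{i-1}\quad(1\le i\le r),\qquad y_0\leftarrow1.$$

We regard the last update as a constant function of $y_r$. Every bit is then an argument of at most two updates.

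The carry $y_i$ equals $1$ one step after every second time that $y_{i-1}$ does. By induction, $y_i=1$ exactly at the times $\tau_i+2^il$ with $l\ge0$, where $\tau_i=2^i-1+i$.

Build a monotone network as follows. For each bit, create two nodes of threshold $\frac12$, one for each value. For each update and each assignment of values to its arguments, create a node on the other side. It receives arcs from those values, has threshold equal to the number of arguments minus $\frac12$, and sends an arc to the resulting value.

Let $A_1$ consist of the initial values. Then $A_{2t+1}$ consists of the values at time $t$. All degrees are at most $4$. There are $12r+4$ nodes and $|A_1|=2r+1$, so $K=16r+6$.

No $A_t$ is empty, so VARCLUST never converges. Suppose that $\Pi^t=\Pi^{t'}$ with $1\le t<t'$. Theorem 3 gives $A_t=A_{t'}$. Hence $t'-t$ is even and $(t'-t)/2$ is an eventual period of $y_r$. Therefore $t'-t\ge2^{r+1}>2^{K/16}$.

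For the last assertion, delete the arc by which the case $y_r=1$ sets $y_0$. The counter runs unchanged through time $\tau_r$, so $A_t$ is nonempty for $t\le2\tau_r+1$. This is more than $2^{K/16}$ steps.

Call a bit *silent* when neither of its value nodes is active. At counter time $\tau_r+1$, the bit $y_0$ is silent. An update with a silent argument produces a silent bit. Since $z_1$ is an argument of its own update, it then becomes silent forever. The same follows in turn for $y_1,z_2,y_2,\dots,z_r,y_r$, and finally for $y_0$. Thus $A_t$ is eventually empty, and Theorem 3(b) completes the proof. $\square$

## References

[1] D. Arthur, B. Manthey and H. Röglin. Smoothed analysis of the $k$-means method. *Journal of the ACM* 58(5), 2011.

[2] D. Arthur and S. Vassilvitskii. How slow is the $k$-means method? *Symposium on Computational Geometry*, 2006.

[3] Z. Bai, K. P. Choi and Y. Fujikoshi. Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Annals of Statistics* 46, 2018.

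[4] P. S. Bradley and O. L. Mangasarian. $k$-plane clustering. *Journal of Global Optimization* 16, 2000.

[5] M. Chavent, V. Kuentz-Simonet, B. Liquet and J. Saracco. ClustOfVar: an R package for the clustering of variables. *Journal of Statistical Software* 50(13), 2012.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[7] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1970.

[8] M. Drton, A. McCormack and D. Windisch. Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513, 2026.

[9] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2), 1977.

[10] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

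[11] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[12] T. Roughgarden and J. R. Wang. The complexity of the $k$-means method. *European Symposium on Algorithms*, 2016.

[13] P. Sobczyk, M. Bogdan and J. Josse. Bayesian dimensionality reduction with PCA using penalized semi-integrated likelihood. *Journal of Computational and Graphical Statistics* 26, 2017.

[14] P. Sobczyk, S. Wilczyński, M. Bogdan, P. Graczyk, J. Josse, F. Panloup, V. Seegers and M. Staniak. VARCLUST: clustering variables using dimensionality reduction. arXiv:2011.06501, 2020.

[15] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45, 2011.

[16] P. Wang, H. Liu, A. M.-C. So and L. Balzano. Convergence and recovery guarantees of the $K$-subspaces method for subspace clustering. arXiv:2206.05553, 2022.
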